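# Hogwild! with Designed Delays: The Optimal Convergence Exponent for Every Delay Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hogwild! applies gradients that were computed at outdated models. Van Dijk et al. proposed to introduce such delays deliberately. We determine how much this can achieve on smooth convex problems. Suppose that the step sizes, the mini-batch sizes and the set of updates seen by each read are all chosen in advance, and that no update is more than $d$ rounds late. We prove that the best worst-case error after $T$ rounds is $d^{p-2}T^{-p}$, where $p=\log_2(1+\sqrt2)$, up to constants and a factor $(T/d)^{o(1)}$. The endpoints of this law are the silver step size rate and Nesterov's rate. Bounded delays therefore do not improve the exponent of gradient descent, polynomially growing delays do, and full acceleration requires almost linear delays. The main contribution is the lower bound, which holds for all read patterns, including inconsistent ones. It also gives the optimal exponent for momentum methods with finite memory and nonnegative coefficients.

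## 1 Introduction

Training a model on data from a distribution $\mathcal D$ amounts to solving
$$\min_w\ \{F(w)=\mathbb E_{\xi\sim\mathcal D}[f(w;\xi)]\}.$$
In Hogwild! [1], compute nodes evaluate gradients at the models they last read, and an aggregator adds up the resulting updates. With exact gradients, the recursion is
$$w_{t+1}=w_t-\eta_t\nabla F(\hat w_t),\qquad \hat w_t=w_0-\sum_{j\in\mathcal U_t}\eta_j\nabla F(\hat w_j).\tag{1}$$
The *read set* $\mathcal U_t$ lists the updates visible to update $t$.

Van Dijk et al. [2] treat asynchrony as something the designer may add. They bound it by a delay function $\tau(t)$, or by a lag of $d$ communication rounds, and use the freedom to enlarge mini-batches. We ask for the best possible use of such a budget.

**Definition 1.** A *schedule with $T$ rounds and lag $d$* divides the updates $t=0,\dots,K-1$ into consecutive rounds of sizes $s_0,\dots,s_{T-1}\ge1$. It fixes step sizes $\eta_t\ge0$ and read sets $\mathcal U_t$ in advance. If $t$ lies in round $i$, then $\mathcal U_t$ contains only updates from rounds before $i$, and contains all updates from rounds before $i-d$.

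Lag $0$ is gradient descent. Its optimal rate is $T^{-p}$, where
$$p=\log_2(1+\sqrt2)=1.2715\ldots$$
With unlimited lag, late updates can imitate momentum, and no first-order method beats $T^{-2}$. We determine the exponent throughout the range in between.

**Contributions.**

**[I]** For every $q>p$, every schedule has worst-case error $\Omega(d^{q-2}T^{-q})$ (Theorem 2). There is no restriction on the sample sizes, the size of the steps, or the consistency of the reads.

**[II]** We construct a schedule with error $O(d^{p-2}T^{-p})$. With only one gradient per round, we lose a factor $\ln^2(2d)$ (Theorem 1).

**[III]** For the delay function $\tau(t)\approx t^\alpha$, the optimal exponent is exactly $p+(2-p)\alpha$. For the function $\sqrt{t/\ln t}$ used in [2], it is $1+p/2=1.6357\ldots$ (Corollary 1).

**[IV]** With bounded lag, mini-batch Hogwild! needs $\Omega(K^{0.393})$ rounds to guarantee the statistical rate $K^{-1/2}$, for every sample size sequence (Corollary 2).

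## 2 Related Work

**Asynchronous Training.** Nguyen et al. [3] show that Hogwild! tolerates delays of order $\sqrt{t/\ln t}$ on strongly convex problems, and [2] uses this to reduce communication. The cost of an imposed, fixed delay is studied in [4, 5]. In our setting the delay is a budget, and a read may be fresh whenever this helps. Mitliagkas et al. [6] observed that random staleness acts as momentum in expectation. Our upper bound uses a deterministic version of their idea.

**Acceleration by Step Sizes.** Altschuler and Parrilo [7] attain $O(T^{-p})$ without delays. Grimmer, Shu and Wang [8] and Zhang and Jiang [9] express the construction through composition rules, and Lemma 2 is a proximal form of their rule. We apply it to a tapered version of Nesterov's method [10]. The potential in Lemma 1 is anchored at the final iterate, as in the analysis of gradient norms in [11].

**Lower Bounds.** The general $\Omega(T^{-2})$ bound comes from a chain that reveals one coordinate per query [12]. Ma and Chen [13] first improved it for gradient descent with a fixed horizon, by selecting long steps as checkpoints. Jung, Cho and Yun [14] introduced a chain of Huber functions and an extremal argument for selecting checkpoints. Ye and Liu [15] reached the exponent $p$ by bending the trajectory, and Jeong and Hong [16] made the bound sharp up to constants.

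The bounds in [13–16] concern lag $0$. We use the checkpoints of [13], the chain and selection argument of [14], and the bending idea of [15]. Our new ingredient is an *amplifier* (Lemma 4), which controls arbitrary behavior within $O(d)$ rounds. We know of no earlier bound stronger than $\Omega(T^{-2})$ that covers all schedules of a given positive lag.

## 3 Hogwild! & Designed Delays

### 3.1 Rounds and Lag

Definition 1 contains three familiar models.

- With $s_i=1$, it is consistency with the constant delay function $\tau=d$ in the sense of [2]. Sequential local steps are counted in this way, as separate rounds.
- With general $s_i$, it describes nodes that compute mini-batch gradients at broadcast models and whose messages may arrive late.
- It contains every method $x_{k+1}=x_k-\sum_{j=\max\{0,k-d\}}^k h_{kj}\nabla F(x_j)$ with fixed $h_{kj}\ge0$. Each term is an update of round $j$ that becomes visible in round $k+1$.

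### 3.2 Recipe for a Block

Let $F$ be convex and $1$-smooth. By Moreau's theorem [17, Theorem 18.15], there is a closed proper convex $\varphi$ with $F(w)=\min_x\{\varphi(x)+\frac12\|x-w\|^2\}$. Hence $F\le\varphi$, both functions have the same minimizers and minimum value, and $\nabla F(y)$ is a subgradient of $\varphi$ at $y-\nabla F(y)$.

**Definition 2.** A procedure is a *block of weight $W$* if, for every such $F$ and every start $x_0$, it ends with a step $x=y-g$, where $g=\nabla F(y)$, and
$$W(\varphi(x)-\varphi(w))+\tfrac{W^2}{2}\|g\|^2+\tfrac12\|x-w\|^2\le\tfrac12\|x_0-w\|^2\quad\text{for all }w.\tag{2}$$

An exact proximal step of length $W$ satisfies (2). The next lemma obtains the same inequality, with the same constants, from $O(\sqrt W)$ gradients.

**Lemma 1.** There is an absolute constant $\gamma>0$ with the following property. Put $n_k=\min\{k,N+1-k\}$. Let $m_1,\dots,m_N\ge0$ satisfy $m_1=m_N=0$ and $|m_k-\gamma(n_k-1)|\le\gamma$, and put $\sigma_k=1+m_k$. Then, with $u_0=0$, the iteration
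$$y_k=x_{k-1}-m_ku_{k-1},\quad g_k=\nabla F(y_k),\quad x_k=y_k-g_k,\quad u_k=\frac{m_ku_{k-1}+g_k}{\sigma_k}$$
for $k=1,\dots,N$ is a block of weight $W=\sum_k\sigma_k=\Omega(N^2)$.

The coefficient of each gradient in $x_0-y_k$ is nonnegative and nondecreasing in $k$. The block can therefore be run by (1), with updates that arrive gradually.

### 3.3 Recipe for Long Steps

**Lemma 2.** Run a block of weight $W$ with its last step size raised from $1$ to $1+(\sqrt2-1)W$. Then run another block of weight $W$. The result is a block of weight $(1+\sqrt2)W$.

Both lemmas are proved in Supplementary Material A.

## 4 Convergence Rate for Plain Convex Problems

**Assumption 1.** $F$ is convex and $L$-smooth on a Euclidean space of any finite dimension, and has a minimizer $w_*$.

The *error* of a schedule, which may depend on $L$, is
$$\sup_{F,\,w_0\ne w_*}\ \frac{F(w_K)-F(w_*)}{L\|w_0-w_*\|^2}.$$

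### 4.1 Upper Bound Convergence Rate

**Theorem 1.** There is an absolute constant $C$ such that, for all $1\le d\le T$, the following schedules with $T$ rounds and lag $d$ exist:

(a) one with $s_i\le d$, nested read sets, and error at most $C\,d^{p-2}T^{-p}$;

(b) one with $s_i=1$ and error at most $C\ln^2(2d)\,d^{p-2}T^{-p}$.

The schedule in (a) is a finite-memory method of the form given in Section 3.1.

### 4.2 Lower Bound Convergence Rate

**Theorem 2.** For every $q\in(p,2]$ there is $c_q>0$ such that, for all $1\le d\le T$, every schedule with $T$ rounds and lag $d$ has error at least $c_q\,d^{q-2}T^{-q}$.

The proof is in Supplementary Material B. The known hard functions make a single long step overshoot into a new coordinate. A delayed schedule can try to escape by spreading that step over many rounds and correcting itself along the way.

The amplifier prevents this. For $5d$ rounds, its gradient pushes forward by at least a constant times the visible push so far, divided by $d^2$. A stretch whose total step size is much larger than $d^2$ then either acts like one long step, or feeds the amplifier and overshoots even further. The schedule thus does no better than gradient descent with $T/d$ steps, each measured in units of $d^2$.

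### 4.3 Delay Functions and Communication Rounds

Following [2], say that $K$ updates respect a delay function $\tau$ if $\{j:j<t-\tau(t)\}\subseteq\mathcal U_t\subseteq\{j:j<t\}$ for all $t$.

**Corollary 1.** Let $\tau$ be nondecreasing and integer-valued, with $1\le\tau(t)\le t$ and $\tau(2t)=O(\tau(t))$ for $t\ge1$. The optimal error of $K$ updates that respect $\tau$ is $\tau(K)^{p-2}K^{-p+o(1)}$. In particular, it is $K^{-2+o(1)}$ if and only if $\tau(K)=K^{1-o(1)}$.

*Proof.* For the lower bound, apply Theorem 2 with $d=\tau(K)$. For the upper bound, take zero steps in the first half and apply Theorem 1(b) in the second half, where a lag of $\Omega(\tau(K))$ is allowed. ∎

**Corollary 2.** Suppose a schedule with $K$ stochastic gradients and lag $1\le d\le T$ guarantees $\mathbb E[F(w_K)]-F(w_*)=O(K^{-1/2})$ whenever $L$, $\|w_0-w_*\|$ and the gradient variance are at most $1$. Then $T=\Omega(d^{1-2/q}K^{1/(2q)})$ for every $q\in(p,2]$.

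*Proof.* The guarantee includes noiseless problems, so Theorem 2 applies. ∎

Accelerated mini-batch SGD needs only $O(K^{1/4})$ rounds [18]. By Corollary 2, Hogwild! cannot match this exponent unless $d=T^{1-o(1)}$.

## 5 Conclusion

We determined the optimal exponent of the Hogwild! recursion for every lag. The result concerns the last iterate of predetermined schedules with nonnegative steps, and the upper bound assumes exact gradients. We leave open whether the factor $(T/d)^{o(1)}$ can be removed, and how adaptive schedules and gradient noise change the law.

---

# Supplementary Material

Notation is local to each of the two parts.

## A Proofs for the Upper Bound

### A.1 Proof of Lemma 1

**Reduction.** Define $a_N=1$, $a_k=1+a_{k+1}m_{k+1}/\sigma_k$ and $A_k=\sum_{j\le k}a_j$. Since $m_1=0$, every sequence $\mu_k$ satisfies
$$\sum_k a_k(\sigma_k\mu_k-m_k\mu_{k-1})=\sum_k\sigma_k\mu_k.\tag{3}$$
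As $x_{k-1}-x_k=\sigma_ku_k$, this gives $A_N=W$ and $\sum a_kg_k=x_0-x_N$.

Write $\varphi_k=\varphi(x_k)$ and $D_k=\varphi_N-\varphi_k-\langle g_k,x_N-x_k\rangle\ge0$. Summing the subgradient inequalities with weights $a_k$ yields
$$W\varphi(w)\ge W\varphi_N-\sum a_kD_k+\langle x_0-x_N,w-x_N\rangle.$$
So (2) follows once we prove
$$\tfrac12\|x_0-x_N\|^2\ge\tfrac{W^2}2\|g_N\|^2+\sum a_kD_k.\tag{4}$$

**Two inequalities.** Put $R_k=\sum_{j>k}\sigma_j$ and $\theta_k=\sigma_k/R_{k-1}$. Let $z_k=(x_k-x_N)/R_k$ for $k<N$, and $z_N=g_N=u_N$. With $e_k=u_k-z_k$, we have $e_N=0$ and
$$z_{k-1}=z_k+\theta_ke_k,\qquad g_k-z_k=\sigma_ke_k-m_k(e_{k-1}+\theta_ke_k).$$
Set $V_N=\frac12\|g_N\|^2$ and, for $1\le k<N$,
$$V_k=\frac{\varphi_k-\varphi_N}{R_k}-\tfrac12\|z_k\|^2=\langle g_k,z_k\rangle-\tfrac12\|z_k\|^2-\frac{D_k}{R_k}.$$
For $k\ge2$, convexity gives $V_{k-1}\ge\langle g_k,z_{k-1}\rangle-\frac12\|z_{k-1}\|^2-D_k/R_{k-1}$. Therefore
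$$V_{k-1}-V_k\ge\theta_k\big(\tfrac12+m_k(1-\theta_k)\big)\|e_k\|^2-\theta_km_k\langle e_k,e_{k-1}\rangle.\tag{5}$$

Now take $\mu_k=\frac12\|u_k\|^2-\frac12(1-\theta_k)\|e_k\|^2$. Then $2\sigma_k\mu_k=R_{k-1}\|z_{k-1}\|^2-R_k\|z_k\|^2$, so the right side of (3) equals $\frac W2\|z_0\|^2$. Expanding $u_k$ and $u_{k-1}$ around $z_k$ gives
$$\sigma_k\mu_k-m_k\mu_{k-1}\ge V_k+\frac{D_k}W+\frac{\theta_k}2\|e_k\|^2-\theta_km_k\langle e_k,e_{k-1}\rangle-\frac{\theta_{k-1}m_k}2\|e_{k-1}\|^2.\tag{6}$$

Insert (6) into (3), and write $\sum a_kV_k=WV_N+\sum_{k\ge2}A_{k-1}(V_{k-1}-V_k)$. Apply (5) and $2\langle e_k,e_{k-1}\rangle\le\|e_k\|^2+\|e_{k-1}\|^2$. We obtain
$$\tfrac W2\|z_0\|^2\ge\tfrac W2\|g_N\|^2+\frac1W\sum a_kD_k+\frac12\sum_{k<N}A_k\theta_k\chi_k\|e_k\|^2,$$
where
$$\chi_k=1+m_k\Big[2(1-\theta_k)\frac{A_{k-1}}{A_k}-1\Big]-m_{k+1}\Big[\frac{A_{k+1}\theta_{k+1}}{A_k\theta_k}+\frac{a_{k+1}}{A_k}\Big].$$
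Multiplying by $W$ proves (4), provided $\chi_k\ge0$.

**Positivity.** Let $\gamma\le1/12$. The implied constants below do not depend on $\gamma$. The hypothesis gives
$$|m_{k+1}-m_k|\le3\gamma,\qquad m_k,m_{k+1}\le2\gamma n_k,\qquad\tfrac12(1+\gamma n_k)\le\sigma_k\le1+\gamma n_k.$$
Thus $\sigma_{k+1}/\sigma_k=1+O(1/n_k)$ and $|m_{k+1}\sigma_{k+1}/\sigma_k-m_k|\le6\gamma$. Backward induction then gives $\sigma_k/2\le a_k\le2\sigma_k$.

Summing over the $\lceil n_k/2\rceil$ nearest indices shows that $A_k$ and $R_k$ are both $\Omega(n_k\sigma_k)$ for $k<N$. Both square brackets are therefore $1+O(1/n_k)$. Hence $\chi_k\ge1-O(\gamma)$, which is positive for small $\gamma$. ∎

### A.2 Proof of Lemma 2

Put $\varrho=1+\sqrt2$ and $\alpha=W/\varrho$. Let $(x_1,g_1)$ be the unmodified output of the first block. The second block starts at $x_1-\alpha g_1$ and outputs $(x_2,g_2)$. By (2) and convexity,
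$$W(\varphi_2-\varphi(w))+\tfrac{W^2}2\|g_2\|^2+\tfrac12\|x_2-w\|^2\le\tfrac12\|x_1-w\|^2-\alpha(\varphi_1-\varphi(w))+\tfrac{\alpha^2}2\|g_1\|^2.\tag{7}$$
Adding the cases $w=x_1$ and $w=x_2$ gives
$$(W-\alpha)(\varphi_2-\varphi_1)+W^2\|g_2\|^2\le\alpha^2\|g_1\|^2.$$
Multiply this by $\varrho$, and add (7) and inequality (2) for the first block. Since $\varrho(W-\alpha)=W+\alpha$ and $1+2\varrho=\varrho^2$, the result is (2) with weight $2W+\alpha=\varrho W$. ∎

### A.3 Proof of Theorem 1

Rescale to $L=1$ and take $m_k=\gamma(n_k-1)$. Define $\pi_1=1$ and $\pi_k=\pi_{k-1}m_k/\sigma_{k-1}$. Unrolling the block gives
$$y_k=x_0-\sum_{j<k}\frac{\pi_j+\dots+\pi_k}{\pi_j}\,g_j,\qquad x_N=y_N-g_N.\tag{8}$$

(a) Take $N=d$. In round $j<N$, compute $N-j$ copies of $g_j$. Their step sizes are the successive increments of the coefficient of $g_j$ in (8), and one copy becomes visible in each later round of the block. Round $N$ applies $g_N$ with step size $1$.

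(b) Let $N\ge2$. For $2\le k<N$ we have $e^{-O(1/n_k)}\le\pi_k/\pi_{k-1}\le1$, so $N^{-O(1)}\le\pi_k\le1$. Multiply these numbers by a sufficiently large fixed power of $N$ and round up to integers, keeping $\pi_N=0$. The corresponding values $m_k=\pi_k\sum_{j<k}\pi_j^{-1}$ change by at most $\gamma$, so Lemma 1 and (8) still apply.

Split the integer $\pi_j+\dots+\pi_N\le N^{O(1)}$ into parts $1,2,4,\dots$ and a remainder. Every smaller nonnegative integer is a subset sum of these $O(\ln N)$ parts. Use one copy of $g_j$ per part, with step size equal to that part divided by $\pi_j$. Each point in (8) is then an admissible read. The block fits into $d$ single-gradient rounds for some $N=\Omega(d/\ln(2d))$, where we take $N=1$ for small $d$.

In both cases, let every read see all earlier blocks, so that the lag is at most $d$. Choose $r$ with $2^r\le T/d<2^{r+1}$, apply Lemma 2 $r$ times, and pad with zero steps. The resulting weight is $W=\Omega(N^2(T/d)^p)$. Inequality (2) at $w_*$ bounds the error by $1/(2W)$. ∎

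## B Proofs for the Lower Bound

Fix $\epsilon\in(0,1/20]$ with $c:=1/(1-5\epsilon)\le2^{q-p}$. Set
$$\beta=1-\epsilon,\quad n=5d,\quad\nu=\frac1{48n^2},\quad a=\frac{16}{\nu\epsilon},\quad\omega=\Big(\frac{\epsilon^4}8\Big)^{1/\epsilon},\quad A=\frac{100a}{\epsilon^3\omega}.$$
Thus $A=O_q(d^2)$. We will construct an $L_0$-smooth function for an absolute constant $L_0$. Rescaling the step sizes and the function lets us assume $L=L_0$.

### B.1 Selecting Checkpoints

The *mass* of a set of updates is the sum of its step sizes. Divide the rounds into $N=\lceil T/d\rceil$ *windows* of $d$ rounds, the last possibly shorter. A read in window $l$ sees all of the windows up to $l-2$.

A window is *heavy* if its mass exceeds $a$, and *light* otherwise. A *run* is a maximal sequence of consecutive heavy windows. It is *big* if its mass is at least $A$.

We select big runs with the following lemma. Its extremal argument is due to [14].

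**Lemma 3.** Consider a sequence $x_0,W_1,x_1,\dots,W_r,x_r$ with $x_j>0$ and $W_j\ge0$. Deleting the entries $W_j$ with $j\in S$ leaves $|S|+1$ segments. Let $\Psi(S)\in(0,\infty]$ be the product of the segment sums, multiplied by $\prod_{j\in S}c/W_j$. Then
$$V:=\min_S\Psi(S)\le\Big(\sum_jx_j^{1/q}\Big)^q.$$

*Proof.* We first show that $(1+\alpha^p)(1+(1-\alpha)^p)\le2$ on $[0,\frac12]$. The logarithmic derivative is positive exactly when the mean of $(p-1)t^{-p}$ over $[\alpha,1-\alpha]$ is less than $1$. By convexity, that mean decreases with $\alpha$. The maximum is therefore at an endpoint, and both endpoint values equal $2$.

Since $\alpha^p\ge c\alpha^q$, the numbers $u=\alpha^q$ and $v=(1-\alpha)^q$ satisfy $u+v+cuv\le1$. By scaling, for all positive $u,v,V$,
$$V(V-u-v)=cuv\quad\Longrightarrow\quad V^{1/q}\le u^{1/q}+v^{1/q}.\tag{9}$$

We induct on $r$, the case $r=0$ being trivial. The value $V$ is continuous in $(W_j)$. Selecting all $W_j\ge1$ shows that $V\to0$ as $\max W_j\to\infty$. We may therefore assume that $(W_j)$ maximizes $V$.

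Adding $j$ to $S$ multiplies $\Psi$ by $cuv/(W_j(u+v+W_j))$, where $u,v$ are the two new segment sums. This factor strictly increases with $u$ and $v$, which shrink as $S$ grows. So, for sets of finite cost,
$$\Psi(S\cup S')\Psi(S\cap S')\le\Psi(S)\Psi(S'),$$
with strict inequality if $S,S'$ are disjoint and nonempty. Minimizers are thus closed under intersection, and any two nonempty minimizers intersect.

We now use maximality three times.

- If some $j$ belonged to every minimizer, slightly decreasing $W_j$ would increase $V$. So $\emptyset$ is a minimizer.
- If $\emptyset$ were the only minimizer, increasing $W_1$ would increase $V$. So there is a nonempty minimizer $S_1$ contained in all nonempty minimizers.
- If $S_1$ contained distinct $i,j$ with $W_i\ge W_j$, replace these entries by $W_i+h+h^3$ and $W_j-h$ for small $h>0$. Their sum increases and their product decreases, which increases $V$. So $S_1=\{j\}$.

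Let $u,v$ be the sums on the two sides of $W_j$. Then $V=u+v+W_j=cuv/W_j$. Since $\{j\}$ is a minimizer, $u$ and $v$ are the optimal values for the left and right subsequences. Now apply (9) and the induction hypothesis. ∎

Let the $W_j$ be the masses of the big runs. Let $x_j$ be $A$ plus the mass of the corresponding stretch before, between or after them. Each window in these stretches has mass at most $A$. Hence $\sum x_j^{1/q}\le\Lambda^{1/q}$ for $\Lambda=A(N+1)^q$.

Add $\Lambda$ to the last $x_j$ and apply Lemma 3. This selects big runs $R_1,\dots,R_k$ with masses $b_1,\dots,b_k$. Let $m_1,\dots,m_{k+1}$ be the masses of the gaps before, between and after them, and put $z_i=m_i+A$. Then
$$(z_{k+1}+\Lambda)\prod_{i\le k}\frac{cz_i}{b_i}\le4\Lambda.\tag{10}$$

Define
$$D_1=1,\qquad\delta_i=\frac{\beta D_i}{z_i},\qquad D_{i+1}=(1-4\epsilon)\delta_ib_i,\qquad\rho_i=\omega\delta_i\min\{b_i,z_i\}.$$
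For $t\in R_i$, let $S_t$ be the mass of $\mathcal U_t\cap R_i$. Call $R_i$ *simple* if
$$\sum_{t\in R_i:\ S_t>4a}\eta_tS_t\le\epsilon ab_i,\tag{11}$$
and *compound* otherwise. By convention, $R_0$ is an empty compound run before the first update.

### B.2 Links and Amplifiers

The hard function is a sum of components arranged in a chain. A component $G$ has an input coordinate $x$, an output coordinate $y$, and a threshold $\ell\ge0$. Its output is the input of the next component.

At read $t$, its *pull* is $g_t=\partial_xG(\hat w_t)$ and its *push* is $h_t=-\partial_yG(\hat w_t)$. Both will be nonnegative. We write $e_t$ for the push of the preceding component. For any sequence $h$, put $h(S)=\sum_{j\in S}\eta_jh_j$ and $h[t]=h(\mathcal U_t)$.

Initially the first input equals $2$ and all other coordinates equal $0$. We regard this initial value as a push visible to every read. Then
$$\hat x_t=e[t]-g[t],\qquad\hat y_t\le h[t].$$

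**Links.** Let $H_\delta(s)=\int_0^s\min\{r_+,\delta\}\,dr$. Given offsets $\bar x,\bar y$, put $X=x-\bar x$ and $Y=\bar y-y$. Let $\Pi$ be the projection onto the cone generated by $(1,0)$ and $(\epsilon,1)$. The *straight link* and the *bent link* are, respectively,
$$H_\delta\big(X+H_\delta(Y)/\delta\big)\qquad\text{and}\qquad H_\delta\big(\|\Pi(X,\beta Y)\|\big).$$
Both are nonnegative, convex and $3$-smooth. For the bent link, note that $H_\delta(\|\Pi\cdot\|)$ is the Moreau envelope of $\delta$ times the distance to the polar cone.

Both links satisfy $0\le g,h\le\delta$, and $h=0$ when $Y\le0$. The bent link vanishes when $X\le0$ and $\epsilon X+\beta Y\le0$. Its vector $(g,h/\beta)$ is $\Pi(X,\beta Y)$ truncated to length $\delta$, so
$$h\le g/\epsilon,\qquad\text{and}\qquad h\le\beta^2g\,Y_+/X\ \text{ if }X>0.\tag{12}$$

**Amplifiers.** An amplifier has private coordinates $\zeta_0,\dots,\zeta_n$. Put
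$$v_0=\frac{x-\ell-\zeta_0}n,\quad v_1=\frac{\zeta_0}{\sqrt n}-\zeta_1,\quad v_j=\zeta_{j-1}-\zeta_j\ \ (2\le j\le n),\quad u=\frac{\zeta_0+y}{6n}.$$
Let $v^+=((v_0)_+,v_1,\dots,v_n)$ and $r=\|v^+\|$. The amplifier $G$ is the squared distance from $(v,u)$ to the convex cone $\{r\le u\}$. It is convex and $O(1)$-smooth.

Explicitly, $G$ equals $0$ for $u\ge r$, equals $\frac12(r-u)^2$ for $|u|\le r$, and equals $r^2+u^2$ for $u\le-r$. So $\nabla_vG$ is a nonnegative multiple of $v^+$, and
$$g\ge0,\qquad h\ge(r-u)_+/(6n).$$

**Lemma 4.** Suppose an amplifier has zero gradient at all reads before some round. Then every read $t$ in that round or the next $n-1$ rounds satisfies
$$h_t\ge\nu\big((e[t]-\ell)_++h[t]\big).$$

*Proof.* If $\zeta_j=\dots=\zeta_n=0$, the gradient vanishes on $\zeta_{j+1},\dots,\zeta_n$. Each round therefore reaches at most one new private coordinate, and $\zeta_n=0$ at the reads in question.

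Put $Q=\zeta_0+n^{-1/2}\sum_{j\ge1}\zeta_j$. At these reads, Cauchy–Schwarz gives $|\zeta_0|\le nr$ and $|\zeta_j|\le\sqrt n\,r$ for $j\ge1$. Hence $Q\le2nr$ and $(x-\ell)_+\le2nr$.

Increasing $x$ and $\zeta_0$ by $1$, and each other $\zeta_j$ by $n^{-1/2}$, leaves $v$ unchanged and increases $u$ by $1/(6n)$. The derivative of $G$ in this direction is thus $-h$. Summing over the visible updates gives $Q=g[t]+h[t]$.

It follows that $\hat y_t\le Q$, so $u\le r/2$ and $h_t\ge r/(12n)$. Finally,
$$(e[t]-\ell)_++h[t]\le(\hat x_t-\ell)_++Q\le4nr.\qquad∎$$

### B.3 The Hard Function

For $i=1,\dots,k$, append link $i$, with slope $\delta_i$ and threshold $\ell_i$. It is bent if $R_{i-1}$ is simple, and straight otherwise. If $R_i$ is compound and has $M$ windows, follow the link by $J=\max\{1,\lfloor M/2\rfloor-1\}$ amplifiers. End the chain with $H_{\delta'}(x-\ell_{k+1})$, where $\delta'=D_{k+1}/(2z_{k+1})$.

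Let $t_i$ be the first update of $R_i$. We require the following parameters to agree with the trajectory:

- $\lambda_i$ is the total push $h(\{t<t_i\})$ of link $i$.
- $x_i^*$ is the input coordinate of link $i$ in $w_{t_i}$.
- The threshold of the $j$-th amplifier of $R_i$ is the total push it receives before window $2j-1$ of $R_i$.
- $Z_i$ is the total push of the last amplifier of $R_i$, up to the end of $R_i$.

Set $\ell_1=0$. Set $\ell_{i+1}=\lambda_i+\epsilon\delta_ib_i$ if $R_i$ is simple, and $\ell_{i+1}=Z_i/2$ otherwise. The offsets of link $i$ are
$$\begin{aligned}\text{straight:}&\quad\bar y=\lambda_i+\rho_i,&&\bar x=\ell_i+\bar y;\\ \text{bent:}&\quad\bar y=\min\{\lambda_i+\rho_i,\ \epsilon^2D_i\},&&\bar x=\max\{x_i^*,\ \ell_i+\epsilon D_i\}.\end{aligned}$$
Each component vanishes when its input is at most its threshold, its output is nonnegative, and its private coordinates are zero. The sum $F$ therefore has minimum $F(0)=0$. Only neighboring components share a coordinate, so $F$ is $L_0$-smooth for an absolute $L_0$.

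**Existence of the parameters.** Choose arbitrary trial values, nonnegative except possibly for the $x_i^*$. Run (1) and recompute the values from the trajectory. This map is continuous and preserves the sign constraints.

The gradients of the links and of the terminal term are uniformly bounded. The amplifier gradients are uniformly Lipschitz and vanish at the origin. The finite trajectory is thus bounded independently of the trial values. The map sends a large box into itself, and Brouwer's theorem supplies a fixed point. We use it from now on.

**Inactive components.** Suppose the visible push into a component is at most its threshold at every read before some time. By induction over the reads, this component and all later ones have zero gradient until then. In particular:

- All components after link $i$ have zero gradient before $R_i$.
- Lemma 4 applies to the $j$-th amplifier of $R_i$ in windows $2j-1,\dots,2j+3$ of that run.

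**The invariant.** Let $e$ be the push into link $i$, or into the terminal term if $i=k+1$. We prove the following by induction on $i$.

- **(I1)** Up to the end of $R_{i-1}$, the updates with $e[t]>\ell_i$ have mass at most $a$.
- **(I2)** The total push up to the end of $R_{i-1}$ is at least $\ell_i+D_i$. It is at least $\ell_i+2D_i$ if $R_{i-1}$ is compound.
- **(I3)** If $R_{i-1}$ is simple, then $e_t\le\delta_{i-1}$ for all $t$, and $e_t=0$ whenever $\hat x_t\ge\ell_i$.

These statements hold for $i=1$. Assume they hold for some $i\le k$, and drop the index $i$ from $\delta,D,b,m,z,\ell,\lambda,\rho$.

### B.4 Passing a Gap

**Lemma 5.** Link $i$ has $\bar y=\lambda+\rho$. Every $t\in R_i$ with $S_t\le4a$ satisfies $h_t\ge(1-2\epsilon)\delta$.

*Proof.* Before $R_i$ we have $\hat y_t=h[t]\ge0$. By (I1), the updates before $R_i$ at which the link has nonzero gradient have mass at most $a+m$. Reads in $R_i$ see everything up to the end of $R_{i-1}$. Note also that $\rho\ge\omega A\delta=100a\delta/\epsilon^3$.

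**Straight link.** If $S_t\le4a$, then (I2) gives
$$\hat x_t-\hat y_t-\ell\ge2D-2\delta(m+5a)\ge2\delta,\qquad\hat Y_t\ge\rho-4a\delta\ge\delta.$$
Hence $h_t=\delta$.

**Bent link: the offsets.** Let $t'\le t_i$ be the first update after the light window following $R_{i-1}$. By (I2), both $x_i^*$ and the values $\hat x_t$ for $t'\le t<t_i$ are at least $\ell+D-\delta z=\ell+\epsilon D$. So $\bar x=x_i^*$, and (I3) gives $e_t=0$ on this range.

Let $(X_t,Y_t)$ be the link's coordinates at $w_t$. For $t'\le t<t_i$,
$$X_{t+1}=X_t-\eta_tg_t,\qquad Y_{t+1}=Y_t-\eta_th_t.$$
Moreover, $X_{t_i}=0$, $X_{t'}\le D$ and $Y_{t_i}\le\rho\le\omega D$. Let $t''\ge t'$ be the first index with $X_{t''}<\omega D$. The first bound in (12) gives
$$Y_{t''}\le2\omega D/\epsilon.\tag{13}$$

Suppose for contradiction that $\bar y=\epsilon^2D$. Then $Y_{t'}\ge\bar y-2a\delta\ge\epsilon^2D/2$, so $t''>t'$. For $t'\le t<t''$, put $\theta_t=Y_t/X_t$. We show by induction that $\theta_t$ is nondecreasing, hence at least $\epsilon^2/2$, and that $h_t\le\beta\theta_tg_t$.

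Put $\Delta=a(\delta+\delta_{i-1})\le3aD/A=0.03\,\epsilon^3\omega D$, and let $E=[t',t)\setminus\mathcal U_t$. Any other earlier update missed by read $t$ lies in the light window. So
$$\hat X_t\ge X_t+g(E)-\Delta,\qquad\hat Y_t\le Y_t+h(E)+\Delta.$$
The induction hypothesis gives $h(E)\le\theta_tg(E)$ and $\Delta\le\frac\epsilon4\min\{X_t,Y_t\}$. Thus $\hat X_t>0$ and $\hat Y_t/\hat X_t\le\theta_t/\beta$. By (12), $h_t\le\beta\theta_tg_t$. Consequently,
$$\frac{Y_{t+1}}{Y_t}\ge\epsilon+\beta\frac{X_{t+1}}{X_t}\ge\max\Big\{\epsilon,\Big(\frac{X_{t+1}}{X_t}\Big)^\beta\Big\},$$
which completes the induction.

Use the bound $\epsilon$ for the last step and the power bound for the others. This gives $Y_{t''}\ge\frac12\epsilon^3D\omega^\beta=4\omega D/\epsilon$, contradicting (13). Hence $\bar y=\lambda+\rho$, and $(X_{t_i},Y_{t_i})=(0,\rho)$.

**Bent link: the push.** Let $t\in R_i$ have $S_t\le4a$. The points $\hat w_t$ and $w_{t_i}$ differ by updates of mass at most $5a$, taken from $R_i$ and the light window before it. There are two cases.

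- If $b>\epsilon z$, then $\rho\ge\epsilon\omega D/2$. So $|\hat X_t|\le5\Delta\le\epsilon\rho/4$.
- If $b\le\epsilon z$, then $m>a$, so that light window begins at or after $t'$. Throughout $R_i$ we have $\hat x\ge\ell+D-\delta(z+b)\ge\ell$. By (I3), $e$ vanishes on all these updates. So $|\hat X_t|\le5a\delta\le\epsilon\rho/4$.

Also $\beta\hat Y_t\ge\beta(\rho-4a\delta)\ge\rho/2\ge4\delta$. The projection of $(\hat X_t,\beta\hat Y_t)$ therefore lies on the ray through $(\epsilon,1)$ and has length at least $\delta$. Hence $h_t=\beta\delta/\sqrt{1+\epsilon^2}\ge(1-2\epsilon)\delta$. ∎

### B.5 Passing a Run

**Lemma 6.** Statements (I1)–(I3) hold for $i+1$.

*Proof.* **Simple run.** Up to the end of $R_i$, the inequality $h[t]>\ell_{i+1}$ requires $t\in R_i$ and $S_t>\epsilon b\ge4a$. By (11), these updates have mass at most $a$. This is (I1).

Again by (11), the updates with $S_t>4a$ have mass at most $\epsilon b$. Lemma 5 gives $h(R_i)\ge(1-3\epsilon)\delta b$, which is (I2). Finally, (I3) holds because $\ell_{i+1}\ge\lambda+\rho=\bar y$.

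**Compound run.** Let $h^0$ be the push of the link and $h^j$ that of the $j$-th amplifier. We first prove $Z_i\ge4\delta b$.

We claim that $h^0_t+h^1_t\ge\delta/2$ in the first five windows of $R_i$. If $S_t\le4a$, this follows from Lemma 5. Otherwise, read $t$ misses at most $a\delta$ of the push $\lambda$ made before $R_i$. Induction on $t$ and Lemma 4 then give
$$h^1_t\ge\nu(\delta S_t/2-a\delta)\ge\nu\delta S_t/4\ge\delta.$$
This proves the claim. If $M\le5$, the same display and the failure of (11) give $Z_i\ge\nu\delta\epsilon ab/4=4\delta b$.

Now let $M\ge6$. Write $I_1,\dots,I_M$ for the windows of $R_i$, and $W_l>a$ for their masses. For $l=1,2$, put $P_l=(h^0+h^1)(I_l)\ge\delta W_l/2$. For $l\ge3$, put $P_l=h^j(I_l)$ with $j=\min\{J,\lceil l/2\rceil-1\}$.

Reads in $I_l$ see everything up to the end of $I_{l-2}$. The push $P_{l-2}$ consists of input to amplifier $j$ above its threshold, or of that amplifier's own push, or both. Lemma 4 therefore gives $P_l\ge\nu W_lP_{l-2}$.

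Since $\nu a\ge16$, and $uv\ge a(u+v)/2$ for $u,v\ge a$, induction yields
$$P_l\ge4\delta(W_l+W_{l-2}+\cdots)\qquad(l\ge3).$$
The last two windows both have $j=J$. Hence $Z_i\ge P_{M-1}+P_M\ge4\delta b$.

In both cases $Z_i-\ell_{i+1}=Z_i/2\ge2D_{i+1}$, which is (I2). By Lemma 4, every update up to the end of $R_i$ with $h^J[t]>Z_i/2$ has $h^J_t\ge\nu Z_i/2$. The total push is $Z_i$, so these updates have mass at most $2/\nu\le a$. This is (I1), and (I3) is vacuous. ∎

### B.6 Proof of Theorem 2

By induction, the invariant holds for $k+1$. By (I1), the terminal term has nonzero gradient on updates of mass at most $a+m_{k+1}\le z_{k+1}$. By (I2), its final input satisfies
$$x-\ell_{k+1}\ge D_{k+1}-\delta'z_{k+1}=D_{k+1}/2\ge\delta'.$$
Since $D_{k+1}\ge\prod_{i\le k}b_i/(cz_i)$, inequality (10) gives
$$F(w_K)-F(0)\ge\frac{D_{k+1}^2}{8z_{k+1}}\ge\frac{(z_{k+1}+\Lambda)^2}{128\,z_{k+1}\Lambda^2}\ge\frac1{32\Lambda}.$$
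Finally, $\|w_0\|=2$ and $\Lambda=A(\lceil T/d\rceil+1)^q=O_q(d^{2-q}T^q)$. The error of the schedule is therefore at least $c_q\,d^{q-2}T^{-q}$. ∎
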